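# The deterministic complexity of black-box convex SDO based on proximal Newton steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods solve a convex semidefinite optimization problem of order $n$ to accuracy $\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ proximal Newton steps. Each step minimizes the objective plus a strictly convex quadratic. We study how many steps a deterministic method needs when it starts at a central point and can access an arbitrary convex objective only through such steps. Other computation is free. For one block of order $n\ge3$ the answer is $\Theta(\sqrt n\log(n/\varepsilon))$, uniformly for all $\varepsilon$ below an absolute constant. Smaller blocks behave differently. For a fixed block structure with largest order two, the answer is $\sqrt{\log(1/\varepsilon)}$, up to a factor $O(\log\log(1/\varepsilon))$. With largest order one, $O(\log\log(1/\varepsilon))$ steps suffice. The hard objectives are piecewise linear, and the lower bounds are not claimed for quadratic objectives.

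## 1. Introduction

Much work on interior-point methods (IPMs) seeks search directions with better iteration bounds. Kernel functions supply a large family of directions for linear optimization (LO) [2–4] and convex quadratic semidefinite optimization (CQSDO) [5]. Xie, Luo and Hu [1] carried the trigonometric kernel of [4] over to CQSDO. Their Section 4 gives $O(\sqrt n\log n\log(n/\varepsilon))$ iterations for large updates and $O(\sqrt n\log(n/\varepsilon))$ for small updates. The latter is the classical bound for semidefinite optimization (SDO) [6]. Can some other choice of directions do better?

The classical lower bounds restrict the iterates, either to short steps [9] or to neighborhoods of the central path [7, 8, 10]. On the other hand, the factor $\log(1/\varepsilon)$ can be removed for LO [11]. For SDO, superlinear convergence holds locally under strict complementarity [12] or a predictor regularity condition [13]. These results leave open whether the product of $\sqrt n$ and $\log(n/\varepsilon)$ is needed at every accuracy.

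We settle this in the proximal path-following setting of Tran-Dinh, Kyrillidis and Cevher [14]. Let $\mathbb S$ be the space of symmetric matrices of order $n$ with a given block-diagonal structure. Let $\nu$ be the largest block order and $E$ the identity. Consider

$$(P)\qquad \mathrm{opt}=\min\{f(X):X\in\mathbb S,\ X\succeq0\},$$

where $f$ is closed, proper and convex, and $E\in\partial f(E)$. The last condition says that $X=S=E$ lies on the central path.

In a *(proximal) Newton step*, the method chooses any strictly convex quadratic $h$ on $\mathbb S$ and receives

$$X=\arg\min(f+h),\qquad f(X),\qquad S=-\nabla h(X)\in\partial f(X).\tag{1}$$

For CQSDO, $f$ is a convex quadratic plus the indicator of an affine space, and $S\in\partial f(X)$ is the system of linear feasibility equations. Solving these together with $\Delta X+P\Delta SP=R$ is one Newton step, for any $P\succ0$ and any $R$. This includes the Nesterov–Todd direction of every kernel function.

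Let $\mathcal N(\varepsilon)$ be the least number of Newton steps with which a deterministic method finds, for every such $f$, a matrix $X\succeq0$ with $f(X)\le\mathrm{opt}+\varepsilon$. The method has no other access to $f$. Its iterates may be infeasible, and its work between steps is not counted.

**Theorem 1.1:** There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that the following hold for all $0<\varepsilon\le\varepsilon_0$, with $L=\log(n/\varepsilon)$.

1. If $\nu=1$, then $\mathcal N(\varepsilon)\le c_2n^2\log L$.
2. If $\nu=2$, then $c_1\sqrt{\log(1/\varepsilon)}\le\mathcal N(\varepsilon)\le c_2n^5\sqrt L\log L$.
3. If $\nu\ge3$, then $c_1\sqrt\nu\log(\nu/\varepsilon)\le\mathcal N(\varepsilon)\le c_2\sqrt n\,L$.

In particular, $\mathcal N(\varepsilon)=\Theta(\sqrt n\log(n/\varepsilon))$ for one block of order $n\ge3$.

The upper bound in part 3 is known [6, 14]. Its matching lower bound shows that, in this model, no kernel function, scaling or step rule improves the order of the classical bound for a full block. Parts 1 and 2 improve the dependence on $\varepsilon$ in [14] for orthants and second-order cones, with no regularity assumption on the solution.

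The hard objectives are maxima of finitely many affine functions. They therefore define ordinary SDO problems, whose linear inequalities every step treats exactly. Some departure from quadratic objectives is unavoidable for small $\varepsilon$, because $\dim\mathbb S+1$ steps determine a quadratic $f$ completely.

Our lower bounds use a resisting oracle in the sense of Nemirovski and Yudin [15]; see [16] for proximal oracles with a fixed metric. We build its answers by a variant of the monotone extension argument of [17]. The upper bounds use accuracy certificates [18] and centerpoints [19]. Fawzi [20] found a different separation between orders two and three, concerning exact conic representations.

## 2. Properties of the Newton steps

We use the trace inner product and the Frobenius norm. For pairs $Z=(X,S)$ and $Z'=(X',S')$, put

$$q(Z)=X\bullet S,\qquad [Z,Z']=X\bullet S'+X'\bullet S.$$

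Thus $q(Z-Z')=q(Z)+q(Z')-[Z,Z']$. This is nonnegative when both pairs lie in the graph of $\partial f$.

We identify a step with its *query*, the affine space $\mathcal Q=\{(X,-\nabla h(X)):X\in\mathbb S\}$. The function $q$ is a strictly concave quadratic on $\mathcal Q$, and $q\le0$ on its direction space.

A *change of coordinates* is a map

$$(X,S)\mapsto(G^{-1}XG^{-T},\ G^TSG/\mu),\tag{2}$$

where $G$ is invertible and block diagonal and $\mu>0$. Function values are divided by $\mu$. This map preserves semidefiniteness, sends queries to queries and divides $q$ by $\mu$.

For any pair $\hat Z$ and any query, some $Y$ satisfies $\hat Z+(Y,Y)\in\mathcal Q$, since the identity plus $\nabla^2h$ is invertible. Hence

$$\max_{Z\in\mathcal Q}q(Z-\hat Z)\ge\|Y\|^2\ge\tfrac12\operatorname{dist}(\hat Z,\mathcal Q)^2.\tag{3}$$

We use the minimax theorem for continuous convex–concave functions on convex sets, one of which is compact [21].

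The first lemma gives a stopping rule. Let $Z_0=(E,E)$, and let $Z_1,Z_2,\dots$ be the pairs received so far. With $\delta=\varepsilon/(2n)$, define

$$\mathcal C=\{Z':X',S'\succeq\delta E,\ [Z_i,Z']\le q(Z_i)\text{ for all }i\}.$$

The inequality for $i=0$ is $\operatorname{Tr}X'+\operatorname{Tr}S'\le n$. Thus $\mathcal C$ is compact and convex, and it shrinks as steps are made.

**Lemma 2.1:** If $\mathcal C=\emptyset$, then the pairs received determine an $\varepsilon$-solution of $(P)$.

*Proof.* The function $\max_i([Z_i,Z']-q(Z_i))$ is coercive and positive on $\{X',S'\succeq\delta E\}$, so its minimum there is positive. By minimax there are convex combinations $\hat Z=\sum\lambda_iZ_i$ and $\hat q=\sum\lambda_iq(Z_i)$ with $[\hat Z,Z']>\hat q$ throughout that set. It follows that $\hat X,\hat S\succeq0$ and

$$\hat q<\delta[\hat Z,Z_0]\le\delta(\hat q+n),$$

where the last inequality uses $q(Z_i-Z_0)\ge0$. Hence $\hat q\le\varepsilon$. For every $X\succeq0$,

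$$f(X)\ge\sum_i\lambda_i\bigl(f(X_i)+S_i\bullet(X-X_i)\bigr)\ge f(\hat X)-\hat q.\qquad\square$$

For the lower bounds we construct $f$ while the method runs. A *record* is a tuple $(X_i,S_i,\phi_i,\psi_i)$ with $\phi_i+\psi_i=X_i\bullet S_i$. Records are *consistent* if

$$X_i\bullet S_j\le\phi_i+\psi_j\quad\text{for all }i,j.$$

We always include the *initial record* $(E,E,n/2,n/2)$. To *answer* a query is to add a record with $(X_i,S_i)\in\mathcal Q$ while preserving consistency. For consistent records, the function

$$f(X)=\max_j(S_j\bullet X-\psi_j)\tag{4}$$

satisfies $f(X_i)=\phi_i$ and $S_i\in\partial f(X_i)$. So all answers agree with (1) for this $f$.

A *window* is a triple $(\mathcal U,\mathcal V,s)$. Here $\mathcal U,\mathcal V\subset\mathbb S$ are compact convex sets, each containing a positive semidefinite matrix, and $s>0$ is the *level*. The *margins* of a record are

$$\rho_i=\phi_i-s-\max_{S\in\mathcal V}X_i\bullet S,\qquad \rho_i'=\psi_i-s-\max_{X\in\mathcal U}X\bullet S_i.$$

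The record *clears* the window if both margins are nonnegative. These notions are invariant under (2), with levels divided by $\mu$.

**Lemma 2.2:** Suppose any $K$ adaptively chosen queries can be answered so that all records clear a window of level $s>\varepsilon$ in the original coordinates. Then $\mathcal N(\varepsilon)\ge K$.

*Proof.* Suppose a method outputs $X^\circ\succeq0$ after fewer than $K$ steps. Append the query $h(X)=n^2\|X-X^\circ\|^2/\varepsilon$, with answer $X_i$, and pad to $K$ queries. Define $f$ by (4).

Take positive semidefinite $\bar X\in\mathcal U$ and $\bar S\in\mathcal V$. Then $\mathrm{opt}\le f(\bar X)\le-s$, and the initial record gives $\operatorname{Tr}\bar S\le n/2$. With $d=\|X_i-X^\circ\|$,

$$f(X^\circ)\ge\phi_i+n^2d^2/\varepsilon\ge s-nd/2+n^2d^2/\varepsilon\ge s-\varepsilon/16>0.$$

Thus $X^\circ$ is not an $\varepsilon$-solution. $\square$

The next lemma describes the only obstruction to answering a query.

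**Lemma 2.3:** Suppose consistent records clear $(\mathcal U,\mathcal V,s)$, and let

$$\Theta\ge2s+\max\{X\bullet S:X\in\mathcal U,\ S\in\mathcal V\}.$$

If $\mathcal Q$ has no answer that clears the window, then there are convex combinations

$$\hat X=\lambda U+\sum_i\lambda_iX_i,\qquad \hat S=\lambda'V+\sum_i\lambda_i'S_i,$$

with $U\in\mathcal U$, $V\in\mathcal V$ and $\lambda,\lambda'>0$, such that

$$\sum_i\lambda_i\rho_i\le\Theta\lambda,\qquad \sum_i\lambda_i'\rho_i'\le\Theta\lambda',\qquad \max_{Z\in\mathcal Q}q(Z-\hat Z)\le\Theta\lambda\lambda'.\tag{5}$$

*Proof.* Let $\mathcal A$ be the convex hull of the $(X_i,\phi_i)$ and $\mathcal U\times\{-s\}$. Let $\mathcal B$ be that of the $(S_i,\psi_i)$ and $\mathcal V\times\{-s\}$. For $Z\in\mathcal Q$, $(\hat X,\hat\phi)\in\mathcal A$ and $(\hat S,\hat\psi)\in\mathcal B$, put

$$\Phi=q(Z)-[Z,\hat Z]+\hat\phi+\hat\psi.$$

Suppose some $Z$ makes $\Phi\ge0$ on $\mathcal A\times\mathcal B$. Then $\phi=\max_{\mathcal B}(X\bullet\hat S-\hat\psi)$ and $\psi=q(Z)-\phi$ give a consistent record that clears the window.

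Otherwise $\max_{\mathcal Q}\min_{\mathcal A\times\mathcal B}\Phi<0$; the maximum is attained because $q$ is a strictly concave quadratic on $\mathcal Q$. By minimax, some point of $\mathcal A\times\mathcal B$ satisfies

$$\max_{Z\in\mathcal Q}q(Z-\hat Z)+\hat\phi+\hat\psi-\hat X\bullet\hat S<0.$$

Expanding its two convex combinations and using consistency gives

$$\hat\phi+\hat\psi-\hat X\bullet\hat S\ge\lambda'\sum_i\lambda_i\rho_i+\lambda\sum_i\lambda_i'\rho_i'-\Theta\lambda\lambda'.$$

Both sums are nonnegative, and so is the maximum by (3). This proves $\lambda,\lambda'>0$ and (5). $\square$

## 3. Newton Step Based Methods for Convex SDO

### 3.1. The central path

We recall the classical bound. For $X\succ0$ and $S\in\partial f(X)$, let $\Delta=\|E-X^{1/2}SX^{1/2}/\mu\|$. Make the query

$$S^++\mu X^{-1}X^+X^{-1}=2\mu X^{-1}.$$

In coordinates with $X=E$ and $\mu=1$, the answer is $X^+=E+D$, $S^+=E-D$. Monotonicity gives $D\bullet(E-S-D)\ge0$, so $\|D\|\le\Delta$. If $\Delta\le1/2$, then $X^+,S^+\succ0$, the new proximity is $\|D^2\|\le1/4$, and

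$$f(X^+)-\mathrm{opt}\le X^+\bullet S^+\le n\mu.$$

Dividing $\mu$ by $1+1/(5\sqrt n)$ raises the proximity to at most $1/2$. Starting from $X=S=E$ and $\mu=1$, we obtain $\mathcal N(\varepsilon)=O(\sqrt nL)$.

### 3.2. The search over magnitudes

For small blocks we search over the magnitudes of diagonal entries. We use the centerpoint theorem [22]: for every finite nonempty set in $\mathbb R^d$, there is a point of its convex hull such that each closed halfspace containing that point contains at least a fraction $1/(d+1)$ of the set.

**Lemma 3.1:** Let $z(Z')\in\mathbb R^d$ be a list of diagonal entries of $Z'$, and let $\kappa\in\{3/2,2\}$. Suppose that, for every $z^0\in[\delta/2,2n]^d$, at most $K$ steps remove from $\mathcal C$ all pairs with $z^0/\kappa\le z(Z')\le\kappa z^0$. Then $\mathcal N(\varepsilon)=O(d^2K\log L)$.

*Proof.* Consider the $O(L)^d$ points of $[\delta/2,2n]^d$ whose entries are integer powers of $\kappa$. Call such a point alive if it lies in the compact convex set

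$$\mathcal P=\{y:z(Z')/\kappa\le y\le\kappa z(Z')\text{ for some }Z'\in\mathcal C\}.$$

Some point is alive whenever $\mathcal C\ne\emptyset$.

Apply the hypothesis at a centerpoint $z^0$ of the alive points. Afterwards $z^0\notin\mathcal P$, so a closed halfspace containing $z^0$ misses $\mathcal P$. At least a fraction $1/(d+1)$ of the alive points has therefore been removed. After $O(d^2\log L)$ rounds, Lemma 2.1 applies. $\square$

**Theorem 3.2:** If $\nu=1$, then $\mathcal N(\varepsilon)=O(n^2\log L)$.

*Proof.* Let $z$ list all $2n$ diagonal entries. Given $z^0=(x^0,s^0)$, make the query $x_j/x_j^0+s_j/s_j^0=2$ for all $j$. Write the answer as $x_j=x_j^0(1+d_j)$ and $s_j=s_j^0(1-d_j)$. For a pair with $x_j'=\xi_jx_j^0$ and $s_j'=\sigma_js_j^0$,

$$[Z,Z']-q(Z)=\sum_jx_j^0s_j^0\bigl(\xi_j+\sigma_j-1+d_j(\sigma_j-\xi_j)+d_j^2\bigr).$$

If all $\xi_j,\sigma_j\in[2/3,3/2]$, each bracket is at least $1/3-25/144>0$. So Lemma 3.1 applies with $K=1$. $\square$

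### 3.3. The new steps for blocks of order two

Let $\nu=2$. In a block of order two, write

$$X=\begin{pmatrix}a&b\\b&c\end{pmatrix}=(a,b,c),\qquad S=\begin{pmatrix}\alpha&\beta\\\beta&\gamma\end{pmatrix}=(\alpha,\beta,\gamma).$$

In a block of order one, write $X=a$ and $S=\alpha$. Let $z\in\mathbb R^n$ list all entries $a,\gamma$, and let $F\in\mathbb R^n$ list the matching entries $\alpha,c$. Collecting the off-diagonal entries in vectors $b,\beta$, we have $q(Z)=z^TF+2b^T\beta$.

We use two cases of (2).

- A *scaling by* $(\zeta,\mu)$, where $\zeta>0$, replaces $z$ by $z/\zeta$ and $F$ by $\zeta F/\mu$, entrywise.
- A *shear by* $y$ fixes $z$. In each block of order two it replaces $c$ by $c-2yb+y^2a$ and $\alpha$ by $\alpha+2y\beta+y^2\gamma$, using that block's entry of $y$.

Compositions of shears are shears, and so are their conjugates by scalings. The following lemma lets one step either cut the possible values of $z$ or supply a shear that makes $F$ much smaller.

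**Lemma 3.3:** Let $0<w\le1/48$, and let $Z$ be the answer to the query

$$z=\mathbf 1-wF,\qquad \beta=-b.\tag{6}$$

Let $p\in\mathbb R^n$ have $b_j^2$ in both positions of each block $j$ of order two, and zero elsewhere. Put $g=F-p$.

Suppose a positive semidefinite pair $Z'$ satisfies $z'\ge\mathbf 1/6$, $\mathbf 1^TF'\le1$ and $[Z,Z']\le q(Z)$. If $\tilde F'$ denotes $F'$ after the shear by $y=b$, then

$$g^T(z'-\mathbf 1)+2w\|g\|+\tfrac12\mathbf 1^T\tilde F'\le27w.\tag{7}$$

*Proof.* The equations (6) form a query: a block contributes $(a-1)^2/(2w)+b^2+wc^2/2-c$ to $h$, or only the first term if it has order one. We have

$$\mathbf 1^T\tilde F'=\mathbf 1^TF'+2b^T(\beta'-b')+p^Tz',\qquad p^T\mathbf 1=2\|b\|^2.$$

Substituting (6) therefore gives

$$0\ge[Z,Z']-q(Z)=g^T(z'-\mathbf 1)+\mathbf 1^T\tilde F'+w(\|F\|^2-F^TF').$$

Since $\|F'\|\le1$, the last term is at least $w(2\|F\|-3)$.

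Semidefiniteness gives $\tilde F_i'\ge(\sqrt{p_iz_i'}-\sqrt{F_i'})^2\ge p_iz_i'/2-F_i'$. Hence $\mathbf 1^T\tilde F'\ge\max\{0,\|p\|/12-1\}$, and

$$\tfrac12\mathbf 1^T\tilde F'\ge24w\,\mathbf 1^T\tilde F'\ge2w\|p\|-24w.$$

Combining these estimates with $\|g\|\le\|F\|+\|p\|$ proves (7). $\square$

Fix $z^0\in[\delta/2,2n]^n$ and scale by $(z^0,1)$. The eigenvalues of all pairs in $\mathcal C$ now lie in $[\Lambda^{-1},\Lambda]$ for a known $\Lambda=e^{O(L)}$. We must empty the set

$$\mathcal T=\{Z'\in\mathcal C:\mathbf 1/2\le z'\le2\cdot\mathbf 1\}.$$

We use the shallow-cut ellipsoid lemma [23, Section 3.3]. Let $\mathcal E\subset\mathbb R^n$ be an ellipsoid with center $\zeta$, and let $v\ne0$. The part of $\mathcal E$ on which

$$v^T(z-\zeta)\le\frac1{2n}\max_{z''\in\mathcal E}v^T(z''-\zeta)$$

lies in an ellipsoid of volume at most $e^{-\Omega(1/n)}\operatorname{vol}\mathcal E$. To *cut* $\mathcal E$ is to make this replacement.

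**Algorithm 1**

**Step 0** Set $w=2^{-\sqrt L}/(1500n)$ and $\mu=n\Lambda$. Let $\mathcal E$ be the ball of radius $3\sqrt n$ about the origin.

**Step 1** Stop if $\mu<\Lambda^{-1}$ or $\mathcal E$ has smaller volume than a ball of radius $w/2$. Otherwise let $\zeta$ be its center. If $\zeta\notin[1/3,3]^n$, cut $\mathcal E$ with a violated coordinate bound and repeat Step 1.

**Step 2** Temporarily scale by $(\zeta,3\mu)$ and make the Newton step (6). Let $v=g/\zeta$, with $g$ as in Lemma 3.3.

**Step 3** If $\max_{z\in\mathcal E}v^T(z-\zeta)\ge54nw$, cut $\mathcal E$ with $v$. Otherwise apply the shear of Lemma 3.3 and replace $\mu$ by $2^{-\sqrt L}\mu$. Undo the temporary scaling and return to Step 1.

**Theorem 3.4:** If $\nu=2$, then $\mathcal N(\varepsilon)=O(n^5\sqrt L\log L)$.

*Proof.* We claim that every $Z'\in\mathcal T$ satisfies two invariants at Step 1:

- $\mathbf 1^TF'\le\mu$;
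- $\mathcal E$ contains the ball of radius $w/2$ about $z'$.

Both hold initially, and the cuts in Step 1 preserve them. After Step 2, Lemma 3.3 applies to every pair remaining in $\mathcal T$. Since $\zeta\ge\mathbf 1/3$, undoing the temporary scaling in (7) gives

$$v^T(z'-\zeta)+\frac w2\|v\|+\frac{\mathbf 1^T\tilde F'}{18\mu}\le27w.$$

In the first case of Step 3, this shows that the cut retains the ball about $z'$. In the second case, $|v^T(z'-\zeta)|\le54nw$, and hence

$$\mathbf 1^T\tilde F'\le1458nw\mu\le2^{-\sqrt L}\mu.$$

This proves the claim.

After any shear, each entry of $F'$ is a value of one of the unsheared quadratic forms at a vector of norm at least one. It is therefore at least $\Lambda^{-1}$. So either stopping condition implies $\mathcal T=\emptyset$.

There are $O(\sqrt L)$ shears and $O(n^2(\sqrt L+\log n))$ cuts. Lemma 3.1 now applies with $K=O(n^3\sqrt L)$. $\square$

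The proof also allows $b$, $\beta$ and $y$ to be vectors within each block, with products read as inner products. The bound therefore holds for products of second-order cones of any dimensions, with $n$ equal to twice the number of cones.

## 4. The Analysis of the Lower Complexity Bounds

In Sections 4.1–4.3 there is one block. All implied constants are absolute.

### 4.1. Order two

For $0<w\le1$, let $W(w)$ be the window of level $4$ with

$$\mathcal U=\{|a-1|\le4w,\ |b|\le4,\ |c|\le4\},\qquad \mathcal V=\{|\alpha|\le4,\ |\beta|\le4,\ |\gamma-1|\le4w\}.$$

**Lemma 4.1:** There is an absolute $\eta\in(0,1/10]$ with the following property. If consistent records clear $W(w)$, then any query can be answered so that all records clear $W(\eta w)$ after a change of coordinates with $\mu\ge\eta w$.

*Proof.* Define the $w$-distance as Euclidean distance after the change of coordinates

$$(a,b,c;\alpha,\beta,\gamma)\mapsto(a/w,\ b/\sqrt w,\ c;\ \alpha,\ \beta/\sqrt w,\ \gamma/w),$$

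which has $\mu=w$. Consider the four pairs

$$Z(y,\gamma_0)=\bigl((1,y,y^2),\ \gamma_0(y^2,-y,1)\bigr),\qquad (y,\gamma_0)\in\{(0,1),(\pm1,1),(0,1+w)\}.$$

One of them has $w$-distance more than $1/10$ from $\mathcal Q$. Otherwise

$$\tfrac12Z(1,1)+\tfrac12Z(-1,1)+Z(0,1+w)-2Z(0,1)$$

would be within $w$-distance $2/5$ of the direction space of $\mathcal Q$. In the scaled coordinates this vector is $((0,0,1),(1,0,1))$. Within distance $2/5$ of it, $q\ge1-2\sqrt3/5-2/25>0$, a contradiction.

Fix such a pair $Z(y,\gamma_0)$, and use (2) with

$$G=\begin{pmatrix}1&0\\y&\sqrt{\eta w}\end{pmatrix},\qquad \mu=\gamma_0\eta w.$$

Pull $W(\eta w)$ back to the current coordinates. Its points differ from $Z(y,\gamma_0)$ by $O(\eta w)$ in $a,\gamma$ and by $O(\sqrt{\eta w})$ in the other entries. Its level is $O(\eta w)$, and we may take $\Theta=O(\eta w)$.

For small $\eta$, its sets satisfy the inequalities of $W(w)$ with $3$ in place of $4$, and its level is at most $3$. Hence the existing records have margins

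$$\rho_i\ge1+|a_i|+|b_i|+w|c_i|,\qquad \rho_i'\ge1+w|\alpha_i|+|\beta_i|+|\gamma_i|.$$

Suppose no answer clears this window. Then (5) gives

$$1-\lambda=O(\eta w),\qquad \sum_i\lambda_i(|a_i|+|b_i|+w|c_i|)=O(\eta w),$$

and the corresponding bounds for $\hat S$. Thus $\hat Z$ is within $w$-distance $O(\sqrt\eta)$ of $Z(y,\gamma_0)$. By (3) and (5), it is also within $w$-distance $O(\sqrt\eta)$ of $\mathcal Q$. This is impossible for small $\eta$. $\square$

**Theorem 4.2:** For $n=2$ and small $\varepsilon$, one has $\mathcal N(\varepsilon)=\Omega(\sqrt{\log(1/\varepsilon)})$.

*Proof.* A diagonal change of coordinates with $\mu=\eta/4$ turns the initial record into

$$X=(2,0,2/\eta),\qquad S=(2/\eta,0,2),\qquad \phi=\psi=4/\eta.$$

It clears $W(\eta)$ because $4/\eta\ge2/\eta+20$. After $K$ applications of Lemma 4.1, the level in the original coordinates is at least $\eta^{(K+1)(K+2)/2}$. Apply Lemma 2.2. $\square$

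### 4.2. Order three

In order two, the width $w$ shrinks at each step, so later steps make more progress. From order three on, the same window can be restored indefinitely.

Let $n\ge3$, and let $x,v\in\mathbb R^n$ satisfy $x_1=v_n=1$ and $x^Tv=0$. Let $B(x,v,R)$ be the window of level $R$ with

$$\mathcal U=\{xx^T+Y:Y_{11}=0,\ \|Y\|\le R\},\qquad \mathcal V=\{vv^T+Y:Y_{nn}=0,\ \|Y\|\le R\}.$$

Write $\|X\|_\circ$ for the norm of a primal matrix without its $(n,n)$ entry, and $\|S\|_\circ$ for that of a dual matrix without its $(1,1)$ entry. A record clears $B(x,v,R)$ exactly when

$$\phi_i\ge v^TX_iv+R(1+\|X_i\|_\circ),\qquad \psi_i\ge x^TS_ix+R(1+\|S_i\|_\circ).$$

**Lemma 4.3:** Let $0<\eta\le R$ and $0<\omega\le\eta/\bigl(R(1+\|x\|+\|v\|)^2\bigr)$. Records that clear $B(x,v,\eta)$ clear $B(e_1,e_n,R)$ after a change of coordinates with $\mu=\omega^4$.

*Proof.* Write $x=(1,k,\kappa)$ and $v=(-\kappa-b^Tk,b,1)$. Put

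$$G_0=\begin{pmatrix}1&0&0\\k&E&0\\\kappa&-b^T&1\end{pmatrix},\qquad G=G_0\operatorname{diag}(1,\omega E,\omega^2).$$

Then $G_0e_1=x$ and $G_0^{-T}e_n=v$. Both $G_0$ and its inverse have operator norm at most $1+\|x\|+\|v\|$.

If $Y_{11}=0$ and $\|Y\|\le R$, then $GYG^T$ has zero $(1,1)$ entry and norm at most $\eta$. If $Y_{nn}=0$ and $\|Y\|\le R$, then $\omega^4G^{-T}YG^{-1}$ has zero $(n,n)$ entry and norm at most $\eta$. So the sets of $B(e_1,e_n,R)$ pull back into those of $B(x,v,\eta)$, and its level pulls back to $\omega^4R\le\eta$. $\square$

**Theorem 4.4:** For $n=3$ and small $\varepsilon$, one has $\mathcal N(\varepsilon)=\Omega(\log(1/\varepsilon))$.

*Proof.* Consider the 27 pairs $(xx^T,vv^T)$ with $x=(1,k,\kappa)$, $v=(-\kappa-bk,b,1)$ and $k,b,\kappa\in\{-1,0,1\}$. Project away the $(1,1)$ and $(3,3)$ entries of both matrices. The remaining entries are

$$k,\quad\kappa,\quad k^2,\quad k\kappa,\quad b,\quad-\kappa-bk,\quad b^2,\quad-b\kappa-b^2k.$$

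Together with $1$, these functions are linearly independent on $\{-1,0,1\}^3$. The projected points therefore affinely span $\mathbb R^8$. A projected query has dimension at most six, so one of the points is at distance at least an absolute $c_0>0$ from it.

Suppose the records clear $B(e_1,e_3,10)$. Given a query, choose this point and consider $B(x,v,\eta)$ with $\eta\le1$. Since $\|x\|^2\le3$ and $\|v\|^2\le6$, we may take $\Theta=12\eta$, and the margins are at least $1+\|X_i\|_\circ$ and $1+\|S_i\|_\circ$.

If no answer clears this window, (5) places the projection of $\hat Z$ within $O(\eta)$ of the chosen point. By (3), it is within $O(\sqrt\eta)$ of the projected query. This is impossible for a sufficiently small absolute $\eta$.

So the query can be answered, and Lemma 4.3 restores $B(e_1,e_3,10)$ with an absolute $\omega$. The initial record clears $B(e_1,e_3,\eta)$, which starts the induction. After $K$ steps, the level in the original coordinates is $\eta\omega^{4K}$. Apply Lemma 2.2. $\square$

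### 4.3. Large order

We now answer $\Omega(\sqrt n\log n)$ queries between consecutive uses of Lemma 4.3. Throughout this subsection, $m=n-2$ exceeds a sufficiently large absolute constant. Put

$$r=\frac1{30},\quad T=r\sqrt m,\quad \eta=m^{-2},\quad \sigma_t=\sqrt m\,(1-1/T)^t,\quad \tau_t=\frac1m\sum_{i>t}\sigma_i.$$

Let $M$ be the last index with $\sigma_M\ge1$. Then

$$M=\Theta(\sqrt m\log m),\qquad \sum_{i\ge1}\sigma_i\le rm,\qquad \tau_t\sqrt m\le r\sigma_t.$$

Let $H_0=\operatorname{span}(e_2,\dots,e_{n-1})$. The next lemma finds rank-one matrices that look average to earlier answers but are far from the current query.

**Lemma 4.5:** Let $H\subset H_0$ be a subspace of codimension at most $4M$. Let $Y_1,\dots,Y_l$, with $l\le2M$, be symmetric matrices supported on $H_0$. Let $\mathcal W\subset\mathbb S\times\mathbb S$ be a subspace of dimension at most $n^2/2+10n$, and put $\mathcal W_\theta=\{(X,\theta S):(X,S)\in\mathcal W\}$. There are orthonormal $u,u'\in H$ such that

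$$|y^TY_jy-\operatorname{Tr}(Y_j)/m|\le m^{-2/3}\|Y_j\|\qquad(y\in\{u,u'\},\ j\le l),\tag{8}$$

$$\operatorname{dist}\bigl((uu^T,u'u'^T),\mathcal W_\theta\bigr)\ge3/8\qquad(1/m\le\theta\le m).\tag{9}$$

*Proof.* Let $d=\dim H$, and take the first two columns $u,u'$ of a uniformly random rotation of $H$. For traceless symmetric $Y,Y'$ supported on $H$,

$$\mathbb E[(u^TYu)(u^TY'u)]=\frac{2\,Y\bullet Y'}{d(d+2)},\qquad \mathbb E[u'^TY'u'\mid u]=-\frac{u^TY'u}{d-1}.\tag{10}$$

The mean of $u^TY_ju$ differs from $\operatorname{Tr}(Y_j)/m$ by at most $\sqrt{1/d-1/m}\,\|Y_j\|=o(m^{-2/3})\|Y_j\|$. Its variance is at most $2\|Y_j\|^2/d^2$. The same holds for $u'$. By Chebyshev's inequality, (8) fails with probability $O(Mm^{-2/3})=o(1)$.

Fix $\theta>0$, and let $D_\theta$ be the distance in (9). The pairs of traceless matrices on $H$ that are orthogonal to $\mathcal W_\theta$ form a space of dimension at least

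$$d(d+1)-2-\dim\mathcal W\ge(1/2-o(1))m^2.$$

By (10), each unit vector in this space has mean squared inner product at least $(2-o(1))/m^2$ with $(uu^T,u'u'^T)$. Summing over an orthonormal basis gives $\mathbb E D_\theta^2\ge1-o(1)$.

A 1-Lipschitz function on $SO(d)$, with the Frobenius metric and uniform measure, has variance $O(1/d)$ [24, Theorem 5.17]. Since $D_\theta$ is 2-Lipschitz, $\Pr(D_\theta<1/2)=O(1/m)$. Thus, with probability $1-o(1)$, we have $D_\theta\ge1/2$ at all $O(\log m)$ integer powers of $7/8$ in $[7/(8m),m]$.

For any $\theta\in[1/m,m]$, choose such a power $\theta'\in[7\theta/8,\theta]$. Multiplying the second component by $\theta'/\theta$ does not increase distances and takes $\mathcal W_\theta$ to $\mathcal W_{\theta'}$. It moves $(uu^T,u'u'^T)$ by at most $1/8$. Hence $D_\theta\ge D_{\theta'}-1/8\ge3/8$. $\square$

A *phase* consists of $M$ queries. During it we choose orthonormal vectors $u_1,u_1',\dots,u_M,u_M'\in H_0$. Let $H_t$ be the orthogonal complement in $H_0$ of the first $2t$ of them, with projector $\Pi_t$. Put

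$$x_t=e_1+\sum_{i=1}^t\sqrt{\sigma_i}\,u_i,\qquad v_t=e_n+\sum_{i=1}^t\sqrt{\sigma_i}\,u_i'.$$

The window $W_t$ has level $s_t=r^2\sigma_t^2$ and primal set

$$\mathcal U_t=\{x_tx_t^T+\tau_t\Pi_t+Y+Y_0:\ Y=\Pi_tY\Pi_t,\ \|Y\|\le r\sigma_t,\ (Y_0)_{11}=0,\ \|Y_0\|\le\eta\}.$$

Its dual set $\mathcal V_t$ is defined in the same way, using $v_t$ and $(Y_0)_{nn}=0$. The term $\tau_t\Pi_t$ stands in for the average of the rank-one terms still to be chosen.

The vectors $x_t,v_t$ are orthogonal to each other and to $H_t$, and $\|\tau_t\Pi_t+Y\|\le2r\sigma_t$. Thus $X\bullet S\le4r^2\sigma_t^2+O(\eta m)$ on $\mathcal U_t\times\mathcal V_t$. In Lemma 2.3 we may therefore take

$$\Theta=7r^2\sigma_t^2.\tag{11}$$

Call a record *old* if it precedes the phase, and *new* otherwise.

**Lemma 4.6:** Suppose the old records are consistent and either consist of the initial record alone or all clear $B(e_1,e_n,2m)$. Then any $M$ adaptively chosen queries can be answered so that all records clear $W_M$.

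*Proof.* First, for every $t$ and every choice of the vectors, the old records have the following margins in $W_t$:

$$\rho_i\ge\tfrac14\sqrt m\,(1+\|X_i\|_\circ),\qquad \rho_i'\ge\tfrac14\sqrt m\,(1+\|S_i\|_\circ).\tag{12}$$

Indeed, matrices in $\mathcal U_t$ and $\mathcal V_t$ have trace at most $2+2rm$, and $s_t\le r^2m$. The initial record thus has margins at least $0.4m$, which proves (12) in the first case. In the second case, the sets of $W_t$ lie in those of $B(e_1,e_n,m)$ and $s_t\le m$, which again gives (12).

We proceed by induction. Suppose the new records clear $W_{t-1}$, and let $\mathcal Q$ be query $t$.

*Choice of the vectors.* Let $H$ consist of the vectors in $H_{t-1}$ orthogonal to $S_jx_{t-1}$ and $X_jv_{t-1}$ for all new $j$. Define two subspaces of $\mathbb S$:

- $\mathcal X$ is spanned by $e_ne_n^T$, the new $X_j$, and all $x_{t-1}y^T+yx_{t-1}^T$ with $y\in\mathbb R^n$.
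- $\mathcal Y$ is spanned by $e_1e_1^T$, the new $S_j$, and all $v_{t-1}y^T+yv_{t-1}^T$ with $y\in\mathbb R^n$.

Apply Lemma 4.5 to $H$, the matrices $\Pi_{t-1}S_j\Pi_{t-1}$ and $\Pi_{t-1}X_j\Pi_{t-1}$ for new $j$, and

$$\mathcal W=\operatorname{span}\mathcal Q+(\mathcal X\times\mathcal Y).$$

Take the resulting $u,u'$ as $u_t,u_t'$.

*The new records still clear the window.* Fix a new $j$ and let $Y=\Pi_{t-1}S_j\Pi_{t-1}$. We have

$$\max_{X\in\mathcal U_t}X\bullet S_j=(x_tx_t^T+\tau_t\Pi_t)\bullet S_j+r\sigma_t\|\Pi_tS_j\Pi_t\|+\eta\|S_j\|_\circ.$$

Since $u^TS_jx_{t-1}=0$, the change in the first term from $t-1$ to $t$ is

$$\sigma_t\bigl(u^TYu-\operatorname{Tr}(Y)/m\bigr)-\tau_t(u^TYu+u'^TYu').$$

By (8) and $|\operatorname{Tr}Y|\le\sqrt m\|Y\|$, this is at most $2m^{-2/3}\sigma_t\|Y\|$. The second term decreases by at least

$$r(\sigma_{t-1}-\sigma_t)\|Y\|=m^{-1/2}\sigma_{t-1}\|Y\|.$$

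So the maximum does not increase. The same argument applies to $X_j$ and $\mathcal V_t$. Every new record therefore has margins at least $s_{t-1}-s_t\ge s_t/T$ in $W_t$. By (12), so does every old record.

*The query has an answer.* Suppose no answer clears $W_t$, and take $\hat Z$ from Lemma 2.3. By (5) and (11),

$$(1-\lambda)s_t/T\le7s_t\lambda.$$

Hence $\lambda\ge1/(1+7T)\ge1/m$, and likewise $\lambda'\ge1/m$. By (12),

$$\sum_{i\text{ old}}\lambda_i\|X_i\|_\circ\le\frac{28r^2\sigma_t^2\lambda}{\sqrt m}\le r\sigma_t\lambda.$$

Modulo $\mathcal X$, the new $X_j$ vanish and $x_tx_t^T$ equals $\sigma_tuu^T$. The remaining terms of a matrix in $\mathcal U_t$ have norm at most $2r\sigma_t+\eta\le3r\sigma_t$. Thus $\hat X/(\lambda\sigma_t)$ is within $4r$ of $uu^T+\mathcal X$. Similarly, $\hat S/(\lambda'\sigma_t)$ is within $4r$ of $u'u'^T+\mathcal Y$.

Divide the two components by $\lambda\sigma_t$ and $\lambda'\sigma_t$, respectively. This is a change of coordinates, and it takes $\mathcal Q$ into $\mathcal W_\theta$ with $\theta=\lambda/\lambda'\in[1/m,m]$. By (3), (5) and (11), the scaled $\hat Z$ is within $\sqrt{14}\,r$ of the scaled query. Therefore

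$$\operatorname{dist}\bigl((uu^T,u'u'^T),\mathcal W_\theta\bigr)\le(4\sqrt2+\sqrt{14})\,r<3/8.$$

This contradicts (9) and completes the induction. $\square$

**Theorem 4.7:** For all sufficiently large $n$ and all $\varepsilon\le r^4$, one has $\mathcal N(\varepsilon)=\Omega(\sqrt n\log(n/\varepsilon))$.

*Proof.* At the end of a phase, the level satisfies $s_M\ge r^2\ge\eta$. Also $\|\tau_M\Pi_M\|\le r\sigma_M$, so all records clear $B(x_M,v_M,\eta)$.

We have $(1+\|x_M\|+\|v_M\|)^2\le m$. Lemma 4.3 with $\omega=m^{-5}$ therefore restores $B(e_1,e_n,2m)$, and another phase can begin.

After $j$ phases we have answered $jM$ queries, and the level in the original coordinates is at least $r^2m^{-20(j-1)}$. This exceeds $\varepsilon$ for

$$j=\left\lceil\frac{\log(r^2/\varepsilon)}{20\log m}\right\rceil\ge1.$$

Lemma 2.2 gives $\mathcal N(\varepsilon)\ge jM=\Omega\bigl(\sqrt m\max\{\log m,\log(1/\varepsilon)\}\bigr)$. $\square$

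### 4.4. Proof of Theorem 1.1

Section 3 proves the upper bounds. To transfer the lower bounds to a general block structure, let $\pi X$ be a principal submatrix of a largest block. Given an admissible objective $f_0$ on that submatrix, set

$$f(X)=f_0(\pi X)+\operatorname{Tr}X-\operatorname{Tr}(\pi X).$$

Then $E\in\partial f(E)$, the optimal values agree, and $\pi$ maps $\varepsilon$-solutions to $\varepsilon$-solutions.

One Newton step for $f_0$ simulates one for $f$. Indeed, minimizing $h(X)+\operatorname{Tr}X-\operatorname{Tr}(\pi X)$ over the remaining entries leaves a strictly convex quadratic in $\pi X$.

For $\nu=2$, use Theorem 4.2. For large $\nu$, use Theorem 4.7. The finitely many remaining values $\nu\ge3$ follow from Theorem 4.4 after adjusting the constants. $\square$

## 5. Conclusions

For deterministic methods that access a convex objective through proximal Newton steps, the bound $O(\sqrt n\log(n/\varepsilon))$ is optimal for a full block of order $n\ge3$. For a fixed block structure, the exponent of $\log(1/\varepsilon)$ is $0$, $1/2$ or $1$, according as the largest block has order one, two or at least three.

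The methods for small blocks save Newton steps, but we give no polynomial bound on their centerpoint computations. A factor $\log\log(1/\varepsilon)$ remains between the bounds for order two. Our arguments also leave open the corresponding lower bounds for randomized methods, and for quadratic objectives in the range $\sqrt n\log(n/\varepsilon)\le n^2$.
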